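# Dual dynamic programming for a class of monotone multistage stochastic complementarity problems: polynomial complexity in fixed state dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $T$-stage stochastic complementarity problems and variational inequalities whose stages are monotone and are linked by a state of dimension $d$. The noise is stagewise independent with at most $N$ outcomes per stage, so there are up to $N^{T-1}$ scenarios. Such problems generally have no value function, and stochastic dual dynamic programming does not apply to them. We construct a dual dynamic programming method that does. Its basic operation is to solve a regularized problem for one stage and one outcome, and we assume that these problems are solvable. For fixed $d$ and $\varepsilon\le TR^2/2$, the method solves
$$O\big(TN^3(TR^2/\varepsilon)^{d/2}\log(TR^2/\varepsilon)\big)$$
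of them and returns an explicit feasible policy with gap at most $\varepsilon$. Here $R$ bounds the states and prices of the policies against which the gap is measured. No potential, Lipschitz constant or strong monotonicity is needed. For small $\varepsilon/T$ and $T\ge\log_2(T/\varepsilon)$, the dependence on $T$ and $\varepsilon$ is optimal up to the logarithm among methods that return an explicit policy.

**Keywords** Multistage · Stochastic complementarity problems · Monotone operators · Dual dynamic programming · Complexity

**Mathematics Subject Classification** 90C15 · 90C33 · 90C39

## 1 Introduction

Multistage stochastic nonlinear complementarity problems (SNCPs), and more generally stochastic variational inequalities (SVIs), describe equilibria among agents who act repeatedly as information arrives. Their main computational difficulty is the scenario tree. With $N$ outcomes per stage, a $T$-stage problem has $N^{T-1}$ scenarios.

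Rockafellar and Wets formulated multistage SVIs in [23]. In [22], Rockafellar and Sun solved the monotone case by the progressive hedging method (PHM). This method and its recent variants [2, 26] keep variables for every scenario. In [10], Jiang, Sun and Zhou considered SNCPs in which only adjacent stages interact. They studied how strong monotonicity passes to earlier stages when later ones are eliminated, and they proved convergence of the sample average approximation (SAA) for three stages. They also found PHM expensive with three stages and large samples, and asked for more effective algorithms. Jiang and Sun later gave SAA rates in [9].

For convex *optimization* with independent stages, the tree can be avoided. Stochastic dual dynamic programming (SDDP), introduced by Pereira and Pinto in [20], shares cutting planes for a value function among all nodes of a stage. Lan [11], Zhang and Sun [28] and Leclère [12] proved iteration bounds for methods of this type that are polynomial in $T$ for fixed state dimension.

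An equilibrium problem has no value function unless it has additional structure, such as an equivalent planner's problem [21] or a saddle function [1]. Benders methods for stochastic complementarity problems were developed in [4, 7], but we know of no bound for them that is polynomial in $T$. In [25], Zhang and Jaillet treated convex and saddle point problems with dependent noise. They reach gap $O(\epsilon T)$ with $O(T\min\{e^{C/\epsilon^2},(C/\epsilon)^{2T}\})$ oracle calls. To our knowledge, no method for general monotone multistage SVIs has been shown to be polynomial in both $T$ and the inverse accuracy, even with independent stages and a fixed state dimension.

This paper gives such a method. We assume that each stage is monotone and that the noise is stagewise independent with finite support.

- We define a cut that needs no value function, and we build a dual dynamic programming method on it. For fixed $d$, it stores $O((1+TR^2/\varepsilon)^{d/2})$ cuts per stage and returns a feasible policy whose gap, restricted by $R$, is at most $\varepsilon$ (Theorem 1). For bounded, strongly monotone problems with adjacent-stage coupling, SAA then gives polynomial complexity for arbitrary independent distributions (Corollary 1).
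- We show that the factor $T^{1+d/2}\varepsilon^{-d/2}$ is necessary for computing an explicit policy. Deterministic methods need order $\varepsilon^{-d/2}$ calls even for the first-stage decision (Theorem 2).

Several ingredients are classical. Our coordinates are those of Minty [14], and our cutting-plane model is a finite Fitzpatrick function [6]. Averaging points of a monotone graph is the transportation formula of [3], which is also the basis of the ergodic estimates in [15]. The inner iterations use Peaceman–Rachford splitting [13] or accuracy certificates in the sense of [16]. Counting cuts by a packing argument follows [11, 28], and the order in which stages are visited resembles that of [27]. The new element is a cut that carries a policy and passes through a stage and its expectation with only an additive loss.

Section 2 presents the models and their properties. Section 3 develops the method, first for one step and then for $T$ stages. Section 4 proves the lower bounds, and Section 5 discusses limitations.

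## 2 Models and properties

### 2.1 Models of multistage SNCPs

Let $\xi_1$ be deterministic, let $\xi_2,\dots,\xi_T$ be independent, and write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. Except in Corollary 1, each $\xi_t$ has at most $N$ outcomes $j$, with probabilities $\pi_j>0$. Stage $t$ has a decision in $\mathbb R^{n_t}$ and an outgoing state in $\mathbb R^{d_t}$. We assume $d_t\le d$, where $d\ge1$, and $d_0=d_T=0$. The numbers $n_t$ are arbitrary.

The data of stage $t$ depend on $\xi_t$ only, and we suppress this dependence. They are a nonempty closed convex set $X_t\subseteq\mathbb R^{n_t}$, matrices $A_t,B_t$, a vector $h_t$, and a continuous mapping
$$(\Psi_t,\Phi_t):\mathbb R^{d_{t-1}}\times X_t\to\mathbb R^{d_{t-1}}\times\mathbb R^{n_t}.$$

A *policy* is a sequence $y=(y_t(\xi_{[t]}))_{t\le T}$ with $y_t\in X_t$. It determines states $s_t$ by a forward recursion and prices $q_t,p_t$ by a backward recursion:
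$$s_t=A_ts_{t-1}+B_ty_t+h_t,\qquad q_t=\Psi_t(s_{t-1},y_t)+A_t^\top p_t,\qquad p_{t-1}=\mathbb E[q_t\mid\xi_{[t-1]}].\tag{1}$$
Put $F_t(y)=\Phi_t(s_{t-1},y_t)+B_t^\top p_t$. The problem is to find a policy $x$ such that, in every scenario,
$$0\in F_t(x)+\mathcal N_{X_t}(x_t),\qquad t=1,\dots,T,\tag{2}$$
where $\mathcal N$ denotes the normal cone.

For $X_t=\mathbb R^n_+$ and $s_t=x_t$, problem (2) is the adjacent-stage SNCP
$$0\le x_t\ \perp\ \Phi_t(x_{t-1},x_t)+\mathbb E\big[\Psi_{t+1}(x_t,x_{t+1})\mid\xi_{[t]}\big]\ge0.\tag{3}$$
This is the model of [10] with each stage mapping split into two terms, as it is in the quadratic game of [10, Section 4].

Dynamic games give another example. Let each player own a block of $x_t$ and a block of $s_t$, with $X_t$ a product set and $A_t,B_t$ block diagonal. Let each player's stage cost be continuously differentiable in $(s_{t-1},x_t)$ and convex in that player's own blocks. If $\Psi_t,\Phi_t$ stack the players' own partial gradients, then (2) describes the Nash equilibria in adapted open-loop strategies.

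### 2.2 Monotonicity and the gap function

We write $|\cdot|$ for the Euclidean norm. For adapted processes, we put $\langle x,y\rangle=\mathbb E\sum_t\langle x_t,y_t\rangle$ and $\|x\|^2=\langle x,x\rangle$.

**Assumption 1** *There is $\mu\ge0$ such that, for every stage and outcome and all $(\sigma,x),(\sigma',y)\in\mathbb R^{d_{t-1}}\times X_t$,*
$$\langle\Psi_t(\sigma,x)-\Psi_t(\sigma',y),\sigma-\sigma'\rangle+\langle\Phi_t(\sigma,x)-\Phi_t(\sigma',y),x-y\rangle\ge\mu|x-y|^2.$$

This is the analogue of convex stage costs in SDDP. Let $\Delta$ denote differences between two policies. By (1),
$$\langle\Delta p_t,B_t\Delta x_t\rangle=\langle\Delta p_t,\Delta s_t\rangle-\langle\Delta q_t,\Delta s_{t-1}\rangle+\langle\Delta\Psi_t,\Delta s_{t-1}\rangle.$$
The first two terms telescope in expectation, so
$$\langle\Delta F,\Delta x\rangle=\mathbb E\sum_t\big(\langle\Delta\Psi_t,\Delta s_{t-1}\rangle+\langle\Delta\Phi_t,\Delta x_t\rangle\big).\tag{4}$$
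Thus Assumption 1 makes $F$ monotone with modulus $\mu$. For strongly monotone linear complementarity problems there is a converse.

**Proposition 1** *Suppose that $X_t=\mathbb R^{n_t}_+$, that $\Psi_t,\Phi_t$ are affine, and that $F$ is strongly monotone with modulus $\mu_0>0$. For any $\mu\in[0,\mu_0)$, the stage mappings can be modified, without changing $F$, so that Assumption 1 holds.*

*Proof* Let $H_{t,j}(\sigma,x)$ be the quadratic form of the linear part of $(\Psi_t,\Phi_t)$ in outcome $j$. By (4), $\mathbb E\sum_tH_t(\sigma_{t-1},x_t)\ge\mu_0\|x\|^2$ for every adapted $x$, where $\sigma_t=A_t\sigma_{t-1}+B_tx_t$.

We show by backward induction that the minimum of $\mathbb E\sum_{k>t}(H_k-\mu|x_k|^2)$, started from $\sigma_t=\sigma$, is attained and equals $\sigma^\top Q_t\sigma$ for a symmetric $Q_t$. This is trivial for $t=T$. Assume it for $t$, and consider
$$H_{t,j}(\sigma,x)-\mu|x|^2+(A_t\sigma+B_tx)^\top Q_t(A_t\sigma+B_tx).\tag{5}$$
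Take the process that equals $x$ at one stage-$t$ node with outcome $j$, continues optimally below that node, and vanishes elsewhere. It shows that (5) is at least $(\mu_0-\mu)|x|^2$ when $\sigma=0$. Hence the minimum of (5) over $x$ is attained and is a quadratic form $\sigma^\top Q_{t-1,j}\sigma$. The induction continues with $Q_{t-1}=\sum_j\pi_jQ_{t-1,j}$.

With $s=A_t\sigma+B_tx+h_t$, replace the stage mappings by
$$\Psi_t-Q_{t-1,j}\sigma+A_t^\top Q_ts\qquad\text{and}\qquad\Phi_t+B_t^\top Q_ts.$$
The prices $p_t$ become $p_t-Q_ts_t$, and $F$ is unchanged. The new quadratic form equals (5) minus its minimum over $x$, plus $\mu|x|^2$. □

Fix $R>0$. Let $\mathcal Y_R$ be the set of policies for which $|s_{t-1}+q_t|\le2R$ at every stage and in every scenario. We measure accuracy by
$$\operatorname{Gap}_R(x)=\sup_{y\in\mathcal Y_R}\big\{\langle F(y),x-y\rangle+\mu\|x-y\|^2\big\}.\tag{6}$$
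For $\mu=0$ this is a restricted Minty gap; see [17, 18] for merit functions of this kind. If states are bounded by $S$ and prices by $P$, a change of the unit of the state allows $R=\sqrt{SP}$. In (3) with uniformly bounded decisions and values of $\Psi_t$, these bounds do not depend on $T$. In general they may.

**Proposition 2** *Let Assumption 1 hold and let $x$ be a policy.*

*(a) If a solution $x^*$ belongs to $\mathcal Y_R$, then $\mu\|x-x^*\|^2\le\operatorname{Gap}_R(x)$.*

*(b) If the sets $X_t$ are bounded, then $\mathcal Y_R$ contains all policies for large $R$. For such $R$, $\operatorname{Gap}_R(x)\ge0$, with equality exactly at solutions.*

*(c) If the data are affine and a solution $x^*$ belongs to $\mathcal Y_{R/2}$, then*
$$\langle F(y),x-y\rangle\le(2R'/R)\operatorname{Gap}_R(x)\qquad\text{for all }R'\ge R,\ y\in\mathcal Y_{R'}.$$

*Proof* For (a), take $y=x^*$ in (6).

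The first claim of (b) follows from compactness, and taking $y=x$ gives nonnegativity. At a solution, (4) bounds each term of (6) by $\langle F(x),x-y\rangle\le0$. Conversely, if the gap is zero, test with $x+\theta(y-x)$, divide by $\theta$ and let $\theta\downarrow0$.

For (c), the function $\varphi(y)=\langle F(y),x-y\rangle$ is concave and $\varphi(x^*)\ge0$. With $\theta=R/(2R')$, the policy $y_\theta=x^*+\theta(y-x^*)$ lies in $\mathcal Y_R$. Hence $\theta\varphi(y)\le\varphi(y_\theta)\le\operatorname{Gap}_R(x)$. □

### 2.3 Local problems

For one stage and one outcome, consider the relations
$$0\in\Phi_t(\sigma,x)+B_t^\top p+\mathcal N_{X_t}(x),\qquad s=A_t\sigma+B_tx+h_t,\qquad q=\Psi_t(\sigma,x)+A_t^\top p.\tag{7}$$
The *local problem* with input $(\alpha,v)\in\mathbb R^{d_{t-1}}\times\mathbb R^{d_t}$ is to solve (7) together with
$$\sigma+q=2\alpha,\qquad s-p=2v.\tag{8}$$
Put $z=(\sigma,x)$ and $C=(A_t\ \ B_t)$. Eliminating $q,s,p$ gives a deterministic monotone variational inequality on $\mathbb R^{d_{t-1}}\times X_t$, with mapping
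$$z\mapsto(\sigma-2\alpha,0)+(\Psi_t,\Phi_t)(z)+C^\top(Cz+h_t-2v).\tag{9}$$

**Assumption 2** *Every local problem has a solution.*

**Lemma 1** *Under Assumption 1, each of the following implies Assumption 2: (i) $\mu>0$; (ii) the sets $X_t$ are bounded; (iii) $X_t=\mathbb R^{n_t}_+$, the data are affine, and (2) has a solution.*

*Proof* We use two facts from [5, Chapter 2]. A continuous coercive variational inequality on a nonempty closed convex set is solvable. A feasible monotone affine complementarity problem on a polyhedral cone is solvable.

In cases (i) and (ii), the mapping (9) is coercive on its domain.

In case (iii), write (9) as $Jz+c$ on the cone $\mathcal K=\mathbb R^{d_{t-1}}\times\mathbb R^{n_t}_+$. Suppose that the problem is infeasible for some input. Farkas' lemma gives $g\in\mathcal K$ with $\langle g,c\rangle<0$ and $\langle g,Jz\rangle\le0$ on $\mathcal K$. Taking $z=g$ shows that the $\sigma$-component of $g$ vanishes and that $Cg=0$. Then $\langle g,c\rangle$ does not depend on $(\alpha,v)$, so the problem is infeasible for every input. This is impossible, because a solution of (2) solves it for some input. □

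**Lemma 2** *Let Assumption 1 hold and let $(\sigma,x,q,s,p)$ satisfy (7). Take any $\sigma'$, any $p'$ and any $y\in X_t$. Put $s'=A_t\sigma'+B_ty+h_t$ and $q'=\Psi_t(\sigma',y)+A_t^\top p'$. Then*
$$\langle\Phi_t(\sigma',y)+B_t^\top p',x-y\rangle+\mu|x-y|^2\le\langle\sigma-\sigma',q-q'\rangle-\langle s-s',p-p'\rangle.$$

*Proof* Let $\Delta$ denote unprimed minus primed quantities. The right-hand side equals $\langle\Delta\Psi_t,\Delta\sigma\rangle-\langle B_t^\top\Delta p,x-y\rangle$, which is
$$\langle\Delta\Psi_t,\Delta\sigma\rangle+\langle\Delta\Phi_t,x-y\rangle+\langle\Phi_t(\sigma,x)+B_t^\top p,y-x\rangle+\langle\Phi_t(\sigma',y)+B_t^\top p',x-y\rangle.$$
The first two terms sum to at least $\mu|x-y|^2$, and the third is nonnegative by (7). □

## 3 Dual dynamic programming for multistage SNCPs

Assumptions 1 and 2 are in force throughout this section. We describe a state–price pair $(s,p)$ by its Minty coordinates
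$$a=\frac{s+p}2,\qquad b=\frac{s-p}2,$$
so that
$$\langle s-s',p-p'\rangle=|a-a'|^2-|b-b'|^2.\tag{10}$$
On a monotone graph, the price may be a discontinuous or set-valued function of the state. By (10), however, $b$ is always a nonexpansive function of $a$. We therefore organize the computation by $a$.

### 3.1 Cuts without a value function

A *$t$-policy* is a policy for stages $t+1,\dots,T$ that depends only on the noise of those stages.

**Definition 1** A *$t$-test* is a pair $(s',y)$, with $s'\in\mathbb R^{d_t}$ and $y$ a $t$-policy, for which recursion (1) started from $s_t=s'$ satisfies $|s_{k-1}+q_k|\le2R$ for all $k>t$ and all outcomes.

For a $t$-test, let $p'=p_t$, and let $(a',b')$ be the Minty coordinates of $(s',p')$. Since $p'=\mathbb Eq_{t+1}$, we have $|a'|\le R$. For a $t$-policy $x$, put
$$G_t(x;s',y)=\mathbb E\sum_{k>t}\big(\langle F_k(y),x_k-y_k\rangle+\mu|x_k-y_k|^2\big),$$
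where $F_k(y)$ is computed from $s_t=s'$. This function is convex in $x$.

**Definition 2** A pair $(a,b)\in\mathbb R^{d_t}\times\mathbb R^{d_t}$ is a *$t$-cut with error $\eta$ and policy $x$* if, for every $t$-test,
$$G_t(x;s',y)\le|a-a'|^2-|b-b'|^2+\eta.\tag{11}$$

If the test policy $y$ solves the remaining stages from $s'$, then $G_t\ge0$. Hence (11) gives a valid inequality for the equilibrium pairs $(s',p')$ that arise from tests. At $t=T$, the trivial pair is a cut with error zero. At $t=0$, a cut with error $\varepsilon$ is exactly a policy with $\operatorname{Gap}_R\le\varepsilon$.

Given $t$-cuts $(a_i,b_i)$, $i=1,\dots,m$, and a point $u\in\mathbb R^{d_t}$, define
$$e(u)=\max_{|a'|\le R,\ b'\in\mathbb R^{d_t}}\ \min_i\ \big\{|a_i-a'|^2-|b_i-b'|^2-|u-a'|^2\big\}.\tag{12}$$
The expression in braces is affine in $a'$ and strongly concave in $b'$. Thus (12) is a convex optimization problem and its maximum is attained. Let $a^\circ$ be the first component of a maximizer.

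**Lemma 3** *Suppose that the cuts $(a_i,b_i)$ have error $\eta$ and policies $x^i$.*

*(a) There is a probability vector $\lambda$ such that $(u,\sum_i\lambda_ib_i)$ is a $t$-cut with error $\eta+e(u)$ and policy $\sum_i\lambda_ix^i$.*

*(b) We have $|a_i-a^\circ|^2\ge e(u)$ for every $i$.*

*Proof* By the minimax theorem, there is a probability vector $\lambda$ with
$$\sum_i\lambda_i\big(|a_i-a'|^2-|b_i-b'|^2\big)\le|u-a'|^2+e(u)\tag{13}$$
for all $|a'|\le R$ and all $b'$. Let $v=\sum_i\lambda_ib_i$. For any $b'$,
$$\sum_i\lambda_i|b_i-b'|^2=\sum_i\lambda_i|b_i-v|^2+|v-b'|^2.$$
Use the convexity of $G_t$, then (11), then this identity, and finally (13) at the point $(a',v)$. For every test we obtain
$$G_t\Big(\sum_i\lambda_ix^i;s',y\Big)\le|u-a'|^2-|v-b'|^2+\eta+e(u).$$
This proves (a). Part (b) follows by dropping the two nonpositive terms in (12). □

So for any $\delta>0$, either the stored cuts yield a cut at $u$ with additional error at most $\delta^2$, or (12) supplies a point farther than $\delta$ from all the $a_i$.

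### 3.2 The two-stage step

Fix $t\in\{1,\dots,T\}$ and $a\in\mathbb R^{d_{t-1}}$. We construct a $(t-1)$-cut at $a$ from $t$-cuts. Let $j$ range over the outcomes of $\xi_t$, and define
$$\mathcal H=\Big\{w=(\gamma_j,u_j)_j:\ \gamma_j\in\mathbb R^{d_{t-1}},\ u_j\in\mathbb R^{d_t},\ \sum_j\pi_j\gamma_j=0\Big\},$$
with norm $\|w\|^2=\sum_j\pi_j(|\gamma_j|^2+|u_j|^2)$. Let $W$ be the ball in $\mathcal H$ with center $0$ and radius $\sqrt2R$.

A *sweep* at $w\in\mathcal H$ consists of three operations.

1. For each $j$, obtain a $t$-cut $(u_j,v_j)$ with error $\theta$ and policy $x^j$.
2. For each $j$, solve the local problem with input $(a+\gamma_j,v_j)$. Denote the solution by $(\sigma_j,x_j,q_j,s_j,p_j)$, and put $\beta_j=(\sigma_j-q_j)/2$.
3. Put $b=\sum_j\pi_j\beta_j$, $\gamma_j^+=b-\beta_j$ and $u_j^+=(s_j+p_j)/2$.

The sweep returns $b$, the point $w^+=(\gamma_j^+,u_j^+)_j\in\mathcal H$, and the $(t-1)$-policy $x$ that plays $x_j$ in outcome $j$ and then follows $x^j$.

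**Lemma 4** *Every $(t-1)$-test $(s',y)$ determines a point $w'\in W$ such that every sweep satisfies*
$$G_{t-1}(x;s',y)\le|a-a'|^2-|b-b'|^2+\theta+\|w-w'\|^2-\|w^+-w'\|^2.\tag{14}$$

*Proof* In outcome $j$, let $y_j,q_j',s_j',p_j'$ be the stage-$t$ quantities of the test, and let $y^j$ be its continuation. By independence of the stages, $(s_j',y^j)$ is a $t$-test with price $p_j'$. Let $(a_j',b_j')$ be its Minty coordinates.

Put $\gamma_j'=(q_j'-p')/2$ and $w'=(\gamma_j',a_j')_j$. Then $\sum_j\pi_j\gamma_j'=0$, and the pair $(s',q_j')$ has Minty coordinates $(a'+\gamma_j',\,b'-\gamma_j')$. Since $|a'+\gamma_j'|\le R$, we have $\sum_j\pi_j|\gamma_j'|^2\le R^2$. Also $|a_j'|\le R$, so $w'\in W$.

By (8), the pair $(\sigma_j,q_j)$ has Minty coordinates $(a+\gamma_j,\,b-\gamma_j^+)$, and $(s_j,p_j)$ has Minty coordinates $(u_j^+,v_j)$. By Lemma 2 and (10), the stage-$t$ term of $G_{t-1}$ in outcome $j$ is at most
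$$|(a-a')+(\gamma_j-\gamma_j')|^2-|(b-b')-(\gamma_j^+-\gamma_j')|^2-|u_j^+-a_j'|^2+|v_j-b_j'|^2.$$
By (11), the later stages contribute
$$G_t(x^j;s_j',y^j)\le|u_j-a_j'|^2-|v_j-b_j'|^2+\theta.$$
When these bounds are added, the terms $|v_j-b_j'|^2$ cancel. Now average over $j$. The cross terms vanish because $\gamma$, $\gamma^+$ and $\gamma'$ have mean zero, and (14) follows. □

It remains to make the last two terms of (14) small on average. For sweeps at $w^1,\dots,w^K$, put $g^k=w^k-(w^k)^+$ and
$$f_k(w')=\|w^k-w'\|^2-\|(w^k)^+-w'\|^2=2\langle g^k,w^k-w'\rangle-\|g^k\|^2.$$
Each $f_k$ is affine. Given $\delta>0$, we choose the points $w^k$ and a probability vector $\nu$ by one of two rules.

**Rule S (splitting).** Set $w^1=0$ and $w^{k+1}=(w^k)^+$. Use $K=\lceil2R^2/\delta^2\rceil$ sweeps and $\nu_k=1/K$.

**Rule E (ellipsoids).** Start with the ball in $\mathcal H$ with center $0$ and radius $\sqrt2R+\delta$. Let $w^k$ be the center of the current ellipsoid. Replace the ellipsoid by the smallest one containing its half $\{w:\langle g^k,w^k-w\rangle\ge0\}$. Stop when $g^k=0$, or after
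$$K=1+\big\lfloor8N^2d^2\ln(1+\sqrt2R/\delta)\big\rfloor$$
sweeps. Choose $\nu$ to minimize $\max_W\sum_k\nu_kf_k$.

**Proposition 3** *Let sweep $k$ return $b^k$ and the policy $x^k$. Under either rule, $(a,\sum_k\nu_kb^k)$ is a $(t-1)$-cut with error $\theta+\delta^2$ and policy $\sum_k\nu_kx^k$. The $t$-cuts with error $\theta$ may be chosen arbitrarily in each sweep.*

*Proof* We first show that $\sum_k\nu_kf_k\le\delta^2$ on $W$. Under Rule S the sum telescopes and is at most $\|w'\|^2/K\le\delta^2$.

Under Rule E, the minimax theorem shows that it suffices to prove $\min_kf_k\le\delta^2$ on $W$. This is clear if some $g^k=0$, which includes the case $\mathcal H=\{0\}$. Otherwise, suppose that $f_k(w')>\delta^2$ for some $w'\in W$ and all $k$. For $\|w-w'\|\le\delta$,
$$2\langle g^k,w^k-w\rangle>\delta^2+\|g^k\|^2-2\delta\|g^k\|\ge0.$$
Hence every ellipsoid contains the ball of radius $\delta$ around $w'$.

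Let $D=\dim\mathcal H\le2Nd$. Each central cut multiplies the volume by at most $e^{-1/(2D)}$ [8, Chapter 3]. Therefore
$$\delta^D\le(\sqrt2R+\delta)^De^{-K/(2D)},$$
which contradicts the choice of $K$.

Finally, average (14) with the weights $\nu_k$, and use the convexity of $G_{t-1}$ and of $|\cdot-b'|^2$. □

### 3.3 The multistage method

The method keeps one list $\mathcal C_t$ of $t$-cuts for each stage. All nodes of that stage share it.

---

**Algorithm 1** Given $R,\varepsilon>0$, put $\delta=\sqrt{\varepsilon/(2T)}$. Let $\mathcal C_1,\dots,\mathcal C_{T-1}$ be empty, and let $\mathcal C_T$ contain the trivial cut. Return the policy of $\mathrm{Cut}(1,0)$.

The procedure $\mathrm{Cut}(t,a)$ performs the sweeps of Rule S or Rule E and returns the $(t-1)$-cut of Proposition 3. Whenever a sweep needs a $t$-cut at a point $u$, the procedure obtains it as follows.

**Step 1.** Compute $e(u)$ and $a^\circ$ from (12) with the list $\mathcal C_t$. If the list is empty, put $e(u)=\infty$ and $a^\circ=0$.

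**Step 2.** If $e(u)>\delta^2$, call $\mathrm{Cut}(t+1,a^\circ)$, append the result to $\mathcal C_t$, and return to Step 1.

**Step 3.** Otherwise, use the cut of Lemma 3(a).

---

As is usual in the analysis of SDDP, we assume that subproblems are solved exactly.

**Theorem 1** *Let the noise be stagewise independent with at most $N$ outcomes per stage, and let Assumptions 1 and 2 hold. For $R,\varepsilon>0$, put*
$$\rho=\frac{TR^2}{\varepsilon},\qquad M=\big(1+\sqrt{8\rho}\big)^d,\qquad K=\begin{cases}\lceil4\rho\rceil&\text{under Rule S},\\[2pt] 1+\lfloor8N^2d^2\ln(1+2\sqrt\rho)\rfloor&\text{under Rule E}.\end{cases}$$

*(a) Algorithm 1 terminates with a policy $\hat x$ satisfying $\operatorname{Gap}_R(\hat x)\le\varepsilon$. If $\mu>0$ and the solution $x^*$ belongs to $\mathcal Y_R$, then $\|\hat x-x^*\|^2\le\varepsilon/\mu$.*

*(b) It stores at most $M$ cuts per stage and solves at most $TNKM$ local problems. It solves at most $TM(NK+1)$ problems (12), each with at most $M$ cuts. Under Rule E it also solves at most $TM$ convex problems for the weights $\nu$, each with at most $K$ variables.*

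*(c) The policy has the explicit form*
$$\hat x_t(\xi_{[t]})^\top=\Lambda_1(\xi_1)\Lambda_2(\xi_2)\cdots\Lambda_{t-1}(\xi_{t-1})\,Z_t(\xi_t),\tag{15}$$
*where the $\Lambda_k(j)$ are row-stochastic matrices with at most $M$ rows and columns, and the rows of $Z_t(j)$ belong to $X_t$.*

*Proof* We begin with termination. A call $\mathrm{Cut}(t+1,a^\circ)$ is made only when $e(u)>\delta^2$. By Lemma 3(b), $a^\circ$ is then farther than $\delta$ from the first component of every cut in $\mathcal C_t$. The list $\mathcal C_t$ does not change during this call, and the returned cut has first component $a^\circ$.

The first components in $\mathcal C_t$ are therefore $\delta$-separated points in a ball of radius $R$. Comparing volumes gives
$$|\mathcal C_t|\le(1+2R/\delta)^{d_t}\le M.$$
At $t=T$ we have $e(u)=0$, so no further call is made. Backward induction on $t$ now shows that every call terminates.

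There are at most $1+(T-1)M\le TM$ calls. Each performs at most $K$ sweeps, because $2R^2/\delta^2=4\rho$. Each sweep solves at most $N$ local problems. Step 1 is executed once for each local problem and once more for each appended cut. This proves (b).

Next we claim that every cut in $\mathcal C_t$ has error $2(T-t)\delta^2$. This holds for $t=T$. If it holds for $t$, then by Lemma 3(a) the cuts used in Step 3 have error $\theta=(2(T-t)+1)\delta^2$. By Proposition 3, every output of $\mathrm{Cut}(t,\cdot)$ has error $2(T-t+1)\delta^2$, which proves the claim. In particular, $\mathrm{Cut}(1,0)$ has error $2T\delta^2=\varepsilon$. Together with Proposition 2(a), this proves (a).

For (c), consider the $i$th output of $\mathrm{Cut}(t,\cdot)$. In outcome $j$, its policy plays the $\nu$-average of the decisions $x_j$ from the sweeps. Take this average as row $i$ of $Z_t(j)$. The policy then follows a convex combination of the policies in $\mathcal C_t$, whose weights are the $\nu$-average of the vectors $\lambda$ from Step 3. Pad these vectors with zeros for cuts added later, and take their average as row $i$ of $\Lambda_t(j)$. Substituting from the root gives (15). □

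Problems with general distributions can be reduced to this setting by SAA. As is done for SDDP in [24], we draw $N$ independent samples of each $\xi_t$, independently across stages, and use the product of the empirical distributions.

**Corollary 1** *Let $\xi_2,\dots,\xi_T$ be independent with arbitrary distributions, and let the data be measurable. Suppose that: (i) Assumption 1 holds with $\mu>0$; (ii) $A_t=0$ and $\|B_t\|\le1$; (iii) $|s_t|\le R$ and $|q_t|\le R$ for all feasible decisions and all outcomes; (iv) problem (2) has a solution $x^*$. For $0<\tau\le1$, apply Algorithm 1 with Rule S to the SAA problem, with*
$$N=\lceil4TR^2/(\mu\tau)^2\rceil,\qquad\varepsilon=\mu\tau^2/4.$$
*Then $\mathbb E|\hat x_1-x_1^*|^2\le\tau^2$. For fixed $d,R,\mu$, the number of local problems is $O(T^{3+d/2}\tau^{-4-d})$.*

*Proof* The SAA problem is strongly monotone by (4), so it has a unique solution $x^N$. By (iii), $x^N\in\mathcal Y_R$. Write $\mathbb E_N$ and $\|\cdot\|_N$ for the empirical expectation and norm.

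Every sampled path has the law of $\xi_{[T]}$. Hence, almost surely, $x^*$ and its true states and prices satisfy (7) along all sampled paths. Apply Lemma 2 with these as the unprimed quantities and those of $x^N$ as the primed ones. The first term on its left-hand side is nonnegative because $x^N$ solves the SAA problem. Summing gives
$$\mu\|x^*-x^N\|_N^2\le\mathbb E_N\sum_{t<T}\langle s_t^*-s_t^N,r_t\rangle,\qquad r_t=\frac1N\sum_{j=1}^Nq_{t+1}^*(\xi_{[t]},\xi_{t+1}^j)-p_t^*(\xi_{[t]}).$$
By (ii), $|s_t^*-s_t^N|\le|x_t^*-x_t^N|$, so $\|x^*-x^N\|_N\le\|r\|_N/\mu$. The samples of stage $t+1$ are independent of the earlier ones, so $\mathbb E\|r\|_N^2\le TR^2/N$. Therefore $\mathbb E|x_1^N-x_1^*|^2\le\tau^2/4$.

Lemma 1 and Theorem 1 give $|\hat x_1-x_1^N|\le\tau/2$ and the stated count. □

*Remark 1* Suppose that $\xi$ is a Markov chain with at most $N$ states per stage, and that the data of stage $t$ depend on $(\xi_{t-1},\xi_t)$. Define tests and cuts conditionally on $\xi_t$, and keep one list for each pair $(t,\xi_t)$. Lemmas 3 and 4 and Proposition 3 then hold with the same proofs. So does Theorem 1, with $M$ replaced by $NM$.

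*Remark 2* Suppose that all policies lie in $\mathcal Y_R$, that their set has diameter $D_0$, and that $F$ is $L$-Lipschitz. Testing (6) with $\hat x+\theta(y-\hat x)$ gives $\langle F(\hat x),\hat x-y\rangle\le\varepsilon/\theta+L\theta D_0^2$ for $0<\theta\le1$. For $\varepsilon\le LD_0^2$, the best choice of $\theta$ gives the bound $2D_0\sqrt{L\varepsilon}$. In the game of Section 2.1, no player can gain more than this by deviating from $\hat x$.

## 4 Lower bounds

A *call* is one evaluation of a stage mapping $(\Psi_t,\Phi_t)$ or the solution of one local problem. All other data are known to the algorithm. A policy is *explicit* if it can be evaluated without further calls, as (15) can. We embed the classical bump-function arguments for approximation and integration [19] in problem (2).

Let $\mathcal P_{d,T}$ be the class of problems (2) with $X_t=\mathbb R_+$ and $N=2^d$ that satisfy Assumption 1 with $\mu=1/2$ and whose solution lies in $\mathcal Y_R$ for $R=2\sqrt d$.

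**Theorem 2** *For each $d\ge1$ there is $c_d>0$ with the following properties.*

*(a) Let $\varepsilon<2^{-d-8}T$ and $T\ge\log_2(T/\varepsilon)$. Suppose that a possibly randomized algorithm makes at most $Q$ calls and returns an explicit policy with $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ on every problem in $\mathcal P_{d,T}$. Then $Q\ge c_d\,T(T/\varepsilon)^{d/2}$.*

*(b) Let $\varepsilon<2^{-12}$ and $T\ge\log_2(1/\varepsilon)$. Suppose that a deterministic algorithm makes at most $Q$ calls and returns $\hat x_1$ with $|\hat x_1-x_1^*|^2\le\varepsilon$ on every problem in $\mathcal P_{d,T}$. Then $Q\ge c_d\,\varepsilon^{-d/2}$.*

*Proof* For a cube $I\subset\mathbb R^d$, put $\phi_I(\sigma)=\operatorname{dist}(\sigma,\mathbb R^d\setminus I)$. Any sum of these functions over disjoint cubes is nonnegative and 1-Lipschitz.

(a) Let $k\ge0$ be the largest integer with $2^{-d-8}4^{-k}T>\varepsilon$. The hypotheses give $T\ge2k+6$. Partition $[0,1)^d$ into $2^{kd}$ half-open cubes $I$ of side $2^{-k}$. For $t\ge2$, let $\psi_t=\sum_I\omega_{t,I}\phi_I$, where the $\omega_{t,I}$ are independent fair bits.

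Let $\xi_t$ be uniform on $\{0,1\}^d$ for $t\ge2$. Put $s_1=0$ and $s_t=(s_{t-1}+\xi_t)/2$ for $1<t<T$. Put $\Phi_1(x)=x$ and, for $t\ge2$,
$$\Psi_t(\sigma,x)=\sigma,\qquad\Phi_t(\sigma,x)=x-\psi_t(\sigma).$$
Assumption 1 holds with $\mu=1/2$. Every policy has $|s_t|\le\sqrt d$ and $|q_t|\le2\sqrt d$. So these problems belong to $\mathcal P_{d,T}$, and their solutions are $x_t^*=\psi_t(s_{t-1})$ for $t\ge2$.

In a local problem, $\sigma$ is determined by the input independently of $\psi_t$. Each call therefore inspects at most one bit. Given all the answers, the uninspected bits remain fair.

For $t\ge k+4$, the state $s_{t-1}$ is uniform on a dyadic grid of mesh at most $2^{-k-2}$. For each cube $I$, the event $\phi_I(s_{t-1})\ge2^{-k-2}$ thus has probability at least $2^{-d}2^{-kd}$. Each uninspected bit at such a stage contributes at least
$$\tfrac14\,4^{-k-2}\,2^{-d}2^{-kd}$$
to the expected squared error.

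These stages carry at least $T2^{kd}/2$ bits. If $Q\le T2^{kd}/4$, the error averaged over the bits is at least $2^{-d-8}4^{-k}T>\varepsilon$, a contradiction. By the maximality of $k$,
$$Q>\tfrac14T\,2^{kd}\ge\tfrac14T\,\big(2^{-d-10}T/\varepsilon\big)^{d/2}.$$

(b) Let $k$ be the largest integer with $4^{-k}>576\varepsilon$. Then $k\ge1$ and $k+2\le T$. Let $e_1$ be the first unit vector, and put $s_1=x_1e_1$. For $2\le t\le k+1$, put $s_t=s_{t-1}+2^{-t}\xi_t$, with $\xi_t$ uniform on $\{-1,1\}^d$. Keep the state constant afterwards. Then $s_{T-1}=x_1e_1+\zeta$, where $\zeta$ is uniform on the centers of the $2^{kd}$ cubes of side $2^{-k}$ that tile $[-\frac12,\frac12]^d$.

Let $\Phi_t=x$ for all $t$, let $\Psi_t=0$ for $t<T$, and let $\Psi_T=\sigma-\psi(\sigma)e_1$. Here $\psi$ is the sum of $\phi_I$ over some of the open cubes. Assumption 1 holds, and the first-stage decision solves
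$$0\le x_1\ \perp\ 2x_1-\mathbb E\,\psi(x_1e_1+\zeta)\ge0.\tag{16}$$
Since $0\le\psi\le1/4$, we have $x_1^*\le1/8$. It follows that the problem belongs to $\mathcal P_{d,T}$.

Run the algorithm with $\psi=0$, for which $x_1^*=0$. Suppose that $Q\le2^{kd}/2$. At least half of the open cubes contain no point $\sigma$ that occurs in a stage-$T$ call. Let $\psi$ be the sum of $\phi_I$ over those cubes. The local problems have unique solutions, so all the answers remain the same.

For this second problem, (16) gives
$$2x_1^*\ge\mathbb E\,\psi(\zeta)-x_1^*\ge2^{-k-2}-x_1^*,$$
so $x_1^*\ge2^{-k}/12$. On one of the two problems, the squared error is at least $4^{-k}/576>\varepsilon$. Hence $Q>2^{kd}/2\ge\frac12(2304\,\varepsilon)^{-d/2}$. □

On $\mathcal P_{d,T}$, Algorithm 1 with Rule E and tolerance $\varepsilon/2$ attains the accuracy required in (a) with
$$O\big(T(T/\varepsilon)^{d/2}\log(T/\varepsilon)\big)$$
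calls. It is therefore optimal in both $T$ and $\varepsilon$, up to the logarithm.

The same conclusion holds for the gap. In the problems used for (a), $F(y)=y-x^*$. Taking $y=(x+x^*)/2$ shows that (6) is at least $\|x-x^*\|^2/4$, even if its quadratic term is omitted.

## 5 Concluding remarks

Cut sharing across scenarios, which allows SDDP to avoid the scenario tree, requires only monotone stages and does not require a value function. For stagewise independent or finite Markov noise and fixed state dimension, the resulting method solves a number of subproblems that is polynomial in $T$, $N$, $R$ and $1/\varepsilon$. By comparison, one iteration of PHM solves up to $N^{T-1}$ scenario problems. For this class, and in terms of worst-case complexity, this answers the request in [10] for a more effective algorithm.

The results have several limitations. The exponent grows with $d$, as Theorem 2 shows it must. For nonlinear data, Assumption 1 requires a decomposition into monotone stages, which the global monotonicity assumption of [10] does not provide; Proposition 1 supplies it only for strongly monotone linear problems. For nonlinear problems with unbounded feasible sets and $\mu=0$, we prove only a bound on the restricted gap.

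We have not tested the method numerically. It would be useful to learn whether it needs far fewer cuts in practice than its worst-case bound allows, as SDDP often does.
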